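\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{cond}{C}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ov}{\overline}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\law}{\xrightarrow{\mathcal L}}

\title{\textbf{A short proof of the efficiency of the pseudo empirical likelihood estimator of mean in finite populations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dey and Chaudhuri compared seven estimators of a finite population mean under simple random, Lahiri-Midzuno-Sen, Rao-Hartley-Cochran and high entropy $\pi$PS sampling. They found that, under a linear superpopulation model, the pseudo empirical likelihood estimator under simple random sampling has the lowest asymptotic mean squared error (MSE). We give a short proof of this theorem under its original hypotheses. No limit theorem from survey sampling is assumed: asymptotic normality under all the designs is derived from Lyapunov's theorem for independent summands. All the asymptotic MSEs are given by one weighted least squares formula, and the comparison reduces to the inequality $E(X)E(1/X)>1$. The same formula yields their results on the variance, the correlation coefficient and the regression coefficient.
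\end{abstract}

\noindent\textbf{Keywords and phrases:} Asymptotic normality, High entropy sampling design, Pseudo empirical likelihood, Sampford's design, Superpopulation model.

\section{Introduction}

Let a sample $s$ of $n<N$ distinct units be drawn from the population $\{1,\ldots,N\}$. Unit $i$ carries a study value $Y_i\in\mathbb R^d$ and a known size $X_i>0$. The designs of interest are simple random sampling without replacement (SRSWOR), the Lahiri-Midzuno-Sen (LMS) design, the Rao-Hartley-Cochran (RHC) design and the high entropy $\pi$PS (HE$\pi$PS) designs. A population mean may be estimated by the Horvitz-Thompson (HT), RHC, H\'ajek, ratio, product, generalized regression (GREG) or pseudo empirical likelihood (PEML) estimator, all of which are written out in the Appendix. More generally, let $\ov h$ be the population mean of $h_i=h(Y_i)\in\mathbb R^p$, and let $g$ be real valued and continuously differentiable. Each estimator $\wt h$ of $\ov h$ gives a plug-in estimator $g(\wt h)$ of $g(\ov h)$.

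The main result of \citet{DC}, cited below as DC, is their Theorem 4. It says that under a linear model no combination of these estimators and designs has a lower asymptotic MSE for the mean than the PEML estimator under SRSWOR or the LMS design. Their proof passes through eight supplementary lemmas and three theorems, and ends by computing eight differences between nine asymptotic MSEs. It relies on the variance approximation of \citet{H64}, the central limit theorems of \citet{Be} and \citet{Oh}, and the PEML expansion of \citet{CS}.

Our objective is a shorter proof that assumes none of these results. It consists of one lemma on asymptotic normality, a linearization of the estimators, and one identity for the asymptotic MSE. The main economy concerns HE$\pi$PS designs. We compare such a design with independent Bernoulli trials conditioned on their sum, taking the prescribed inclusion probabilities as the success probabilities. Conditioning changes these probabilities, but an exact entropy identity involving Sampford's design makes it unnecessary to know by how much. Thus we never construct a rejective design with given inclusion probabilities, and never approximate the inclusion probabilities or the variances under such a design.

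The tools are classical. The formula for a conditional characteristic function is due to \citet{Ba}, and its use in limit theorems goes back to \citet{ER} for SRSWOR (see also \citealp{Ho}). Asymptotic normality under rejective sampling is due to \citet{H64}; see \citet{Vi} for Sampford's design. We use the design of \citet{Sa} in the form of a reweighted rejective design (see \citealp{H81}). The transfer of limit laws through the Kullback-Leibler divergence, and the high entropy of Sampford's design, come from \citet{Be}. For the RHC design, the variance formula is that of \citet{RHC}, and \citet{Oh} proved normality by martingale methods. \citet{SW} showed that the ratio estimator has the same limit law under SRSWOR and the LMS design. Our treatment of the PEML weights is a version of the Lagrange multiplier argument of \citet{Ow} and \citet{CS}. A different recent approach to normality is that of \citet{Si}. It requires the strong Rayleigh property, which is not assumed of HE$\pi$PS designs.

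The identity used for the comparison is an almost sure, limiting form of the decomposition behind the bound of \citet{GJ} (see also \citealp{IF}). \citet{DC2} made a related comparison of designs for the GREG estimator, which turns on the sign of a single covariance.

Section \ref{s2} gives the limit distributions, and Section \ref{s3} gives the main theorem and its counterpart for functions of means. Section \ref{s4} contains some remarks. The proofs are in the Appendix.

\section{Asymptotic distributions of different estimators of $g(\ov h)$}\label{s2}

We consider a sequence of populations along which $n,N\to\infty$, omit its index, and put $f=n/N$. An array $V=(V_1,\ldots,V_N)$ has population mean $\ov V$, and operations on arrays are coordinatewise. We write $U_i=X_i-\ov X$ and $S_x^2=\ov{U^2}$. Conditions are labelled as in DC.

\setcounter{cond}{-1}
\begin{cond}
$f\to\lambda\in[0,1)$.
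\end{cond}
\begin{cond}
$\ov{\|h\|^4}$ and $\ov{X^4}$ are bounded, $\ov X$ and $S_x^2$ are bounded away from $0$, and $\ov h$ has a limit $\mu_0$.
\end{cond}
\begin{cond}
$\max_iX_i/\min_iX_i$ is bounded.
\end{cond}
\noindent Under C1 and C2, all the $X_i$ lie in a fixed interval $[a,b]$ with $a>0$.

Let $\pi_i$ denote the inclusion probability of unit $i$. The LMS design draws one unit with probability proportional to $X_i$, and $n-1$ of the remaining units by SRSWOR. A design $R$ on samples of size $n$ is \emph{rejective} if $R(s)\propto\prod_{i\in s}\omega_i$ for some $\omega_i>0$. A design $P$ is HE$\pi$PS if $\pi_i=fX_i/\ov X<1$ for all $i$ and, for some sequence of rejective designs $R$,
\[
D(P\|R)=\sum_sP(s)\log\{P(s)/R(s)\}\to0 .
\]
The RHC design partitions the population uniformly at random into $n$ groups, whose fixed sizes $N_1,\ldots,N_n$ differ by at most one. It then draws one unit from each group independently, unit $i$ having probability $X_i/G_i$, where $G_i$ is the sum of the $X_j$ over its group. Two given units share a group with probability $\gamma=\sum_kN_k(N_k-1)/\{N(N-1)\}$. If $\eta$ is the fractional part of $1/f$, then $\sum_kN_k^2=N^2/n+n\eta(1-\eta)$. Since $\eta(1-\eta)$ is a bounded continuous function of $1/f$, C0 gives
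\begin{equation}\label{gamma}
n\gamma=\frac N{N-1}\,\{1-f+f^2\eta(1-\eta)\}\to c\quad\text{for some }c\ge1-\lambda .
\end{equation}

To each design we attach the arrays $r$ and $\kappa$ of Table \ref{t1}, and we define
\begin{equation}\label{v}
v(V)=\min_{t\in\mathbb R}\ \ov{\kappa\,(V-tr)^2}.
\end{equation}
From now on, $t$ denotes the minimizer $\ov{\kappa rV}/\ov{\kappa r^2}$. It equals $(\ov V-f\,\ov{rV})/(1-f\,\ov{r^2})$ for HE$\pi$PS designs, and $\ov V$ for the others.

\begin{table}[ht]
\centering
\caption{Sampling designs and estimators}\label{t1}
\smallskip
\begin{tabular}{|c|c|c|c|}
\hline
Design&$r_i$&$\kappa_i$&Estimators\\ \hline
SRSWOR, LMS&$1$&$1-f$&all except the RHC estimator\\
HE$\pi$PS&$X_i/\ov X$&$1/r_i-f$&all except the RHC estimator\\
RHC&$X_i/\ov X$&$n\gamma/r_i$&RHC, GREG, PEML\\ \hline
\end{tabular}
\end{table}

To each estimator we attach the array $V$ of Table \ref{t2}, where $W_i=\nabla g(\ov h)h_i^T$.

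\begin{table}[ht]
\centering
\caption{Linearized variables and the equivalence classes of DC}\label{t2}
\smallskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|}
\hline
Estimator&$V$&SRSWOR, LMS&HE$\pi$PS&RHC\\ \hline
GREG, PEML&$W-\ov W-(\ov{UW}/S_x^2)\,U$&1&5&8\\
HT, RHC&$W$&2&6&9\\
H\'ajek&$W-\ov W$&2&7&\\
Ratio&$W-(\ov W/\ov X)X$&3&6&\\
Product&$W+(\ov W/\ov X)X$&4&6&\\ \hline
\end{tabular}
\end{table}

\begin{theorem}\label{th1}
Assume C0, C1 and C2, and take any design and estimator in Table \ref{t1}. If $v(V)\to\Delta^2$, then $\sqrt n\,\{g(\wt h)-g(\ov h)\}\law N(0,\Delta^2)$.
\end{theorem}

As in DC, the variance $\Delta^2$ of this limit law is called the asymptotic MSE.

\begin{remark}
Theorem \ref{th1} contains Theorems 1--3 of DC. Their conditions C3 and C4 ask that certain matrices converge, and $v(V)$ is the quadratic form of the relevant matrix at $\nabla g(\ov h)$. (For the LMS design this holds up to $O(1/n)$, by \eqref{lms} below.) Their nine classes arise because $v$ is unchanged when a multiple of $r$ is added to $V$, and their nine MSE formulas are \eqref{v} with the entries of the two tables inserted.
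\end{remark}

\section{Comparison of estimators under a linear superpopulation model}\label{s3}

Now let the population consist of the first $N$ terms of a sequence of i.i.d.\ copies of $(Y,X)$, with law $\mathbb P$, where
\[
Y=\alpha+\beta X+\epsilon,\qquad E\epsilon=0,\qquad \epsilon\text{ is independent of }X .
\]
Limit laws still refer to the sampling design, with the population values held fixed.

\setcounter{cond}{4}
\begin{cond}
$X\le b$ a.s.\ for a constant $b$, $EX^{-2}<\infty$, and C2 holds a.s.\ $[\mathbb P]$. No hyperplane contains the support of $(h(Y),X)$.
\end{cond}

In particular, $X$ is not constant. Put $\mu=EX$ and $\rho=\mu E(1/X)-1$, so that $\rho>0$ by Jensen's inequality. We first consider the mean of a real $Y$, for which $h$ and $g$ are identity maps. In this case C5 also gives $\sigma^2=E\epsilon^2>0$. The following is the main theorem (Theorems 4 and 5 of DC).

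\begin{theorem}\label{th2}
Assume C5, $E\epsilon^4<\infty$, and C0 with $\lambda<\mu/b$. Then, a.s.\ $[\mathbb P]$, every estimator of $\ov Y$ under every design in Table \ref{t1} is asymptotically normal, with asymptotic MSE
\[
\Delta^2\ge(1-\lambda)\sigma^2 .
\]
Equality holds for the PEML and GREG estimators under SRSWOR and the LMS design. The inequality is strict for all the estimators under the RHC design and under any HE$\pi$PS design.
\end{theorem}

Next, let $g(\ov h)$ be the population variance of a real $Y$, or the correlation or regression coefficient of the two coordinates of a bivariate $Y$. Here $h(Y)$ lists the required monomials of degrees one and two. For these parameters, DC compare the H\'ajek and PEML plug-in estimators, which never give negative variances. They scale $X$ so that $\var X=1$, which changes no design or estimator, and we do the same.

\begin{cond}
$\xi=\cov(X^2,X)$ satisfies $\xi>2\mu$ and $\xi\rho>2E(1/X)$.
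\end{cond}

The next result is Theorems 6 and 7 of DC. It is not needed for Theorem \ref{th2}.

\begin{theorem}\label{th3}
Assume C0, C5 and $E\|\epsilon\|^8<\infty$. For each of the three parameters, the following hold a.s.\ $[\mathbb P]$.\\
$(i)$ Under SRSWOR and the LMS design, the asymptotic MSE of the PEML plug-in estimator is at most that of the H\'ajek plug-in estimator.\\
$(ii)$ If $\lambda<\mu/b$ and C6 holds, the order is reversed under any HE$\pi$PS design.
\end{theorem}

\section{Concluding remarks}\label{s4}

The reason for Theorem \ref{th2} is visible in identity \eqref{key} below, which splits the asymptotic MSE into two nonnegative terms. The first depends on the design alone and is least for equal probabilities. The second is the cost of leaving part of the linear trend in the linearized variable, and it vanishes for the GREG and PEML estimators.

Ties can occur. Under SRSWOR and the LMS design, \eqref{key} shows that the HT, ratio and product estimators exceed the bound by $(1-\lambda)\var X$ times $\beta^2$, $(\alpha/\mu)^2$ and $(2\beta+\alpha/\mu)^2$, respectively. So ``lowest'' must be understood to allow equality, as it is in the concluding section of DC.

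\section*{Appendix}

The design weights are $d_i=G_i/(NX_i)$ under the RHC design and $d_i=1/(N\pi_i)$ otherwise. For an array $W$, put
\[
\wh W=\sum_{i\in s}d_iW_i,\qquad \wh 1=\sum_{i\in s}d_i,\qquad W_*=\wh W/\,\wh1 .
\]
Under each of the designs, $\wh W$ has expectation $\ov W$. Table \ref{t3} lists the estimators. The PEML weights $c_i>0$ maximize $\sum_{i\in s}d_i\log c_i$ under the constraints $\sum_{i\in s}c_i=1$ and $\sum_{i\in s}c_iU_i=0$.

\begin{table}[ht]
\centering
\caption{Estimators $\wt W$ of $\ov W$}\label{t3}
\smallskip
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
HT, RHC&H\'ajek&Ratio&Product&GREG&PEML\\ \hline
$\wh W$&$W_*$&$\wh W\,\ov X/\wh X$&$\wh W\wh X/\ov X$&
$W_*-U_*\dfrac{(UW)_*-U_*W_*}{(U^2)_*-(U_*)^2}$&$\sum_{i\in s}c_iW_i$\\[4pt] \hline
\end{tabular}
\end{table}

Besides the strong law of large numbers (SLLN), we use two textbook results. \emph{Lyapunov's theorem} says that the row sums of a triangular array of independent centred variables converge in law to $N(0,\Delta^2)$ if the sum of the variances tends to $\Delta^2\ge0$ and the sum of the fourth moments tends to $0$. \emph{Pinsker's inequality} says that $\sum_s|P(s)-Q(s)|\le\{2D(P\|Q)\}^{1/2}$.

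Call a real array $V$ \emph{regular} if $\ov{V^4}=O(1)$.

\begin{lemma}\label{lem}
Assume C0, C1 and C2, and let $V$ be any regular array. Under each design in Table \ref{t1}, $v(V)\to\Delta^2$ implies $\sqrt n(\wh V-\ov V)\law N(0,\Delta^2)$. In any case, $\wh V-\ov V=O_p(n^{-1/2})$.
\end{lemma}

\begin{proof}[\textbf{Proof}]
Since $v(V)$ is bounded, for any design the second assertion follows from the first by passing to subsequences.

\medskip\noindent\emph{Step 1: conditioned Bernoulli trials, including SRSWOR.}
Take $r$ and $\kappa$ from either of the first two rows of Table \ref{t1}. Put $p_i=fr_i$, $q_i=1-p_i=\kappa_ir_i$ and $\delta=\sum_ip_iq_i$. Then $\sum_ip_i=n$ and $\delta\ge(N-n)\min_ip_i$, so $\delta/n$ is bounded away from $0$. Let the $I_i$ be independent Bernoulli$(p_i)$ variables, and let $Q$ be the law of $s=\{i:I_i=1\}$ given $|s|=n$. We prove the lemma for $Q$ with the weights $d_i=1/(Np_i)$. When $r=1$, this is SRSWOR.

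As $\wh r=\ov r=1$ and $t=n\,\ov{qV}/\delta$ is bounded, we may replace $V$ by $V-tr$ and so assume $\ov{qV}=0$. Put
\[
z_i=\frac{V_i}{\sqrt n\,r_i},\qquad T=\sum_iz_i(I_i-p_i),\qquad K=\sum_i(I_i-p_i).
\]
We need the law of $T=\sqrt n(\wh V-\ov V)$ given $K=0$. Before conditioning, $\var T=v(V)$, $\var K=\delta$ and $\cov(T,K)=\sqrt n\,\ov{qV}=0$. Also $E(I_i-p_i)^4\le p_iq_i$ and $\sum_ip_iq_i(z_i^4+\delta^{-2})=O(1/n)$. Hence Lyapunov's theorem gives
\[
\varphi(\theta,u):=E\exp\{\ii(\theta T+uK/\sqrt\delta)\}\to\exp\{-(\theta^2\Delta^2+u^2)/2\}.
\]
Since $K$ is an integer, Fourier inversion gives
\begin{equation}\label{bart}
E(e^{\ii\theta T}\mid K=0)=\int_{|u|\le\pi\sqrt\delta}\varphi(\theta,u)\,du\bigg/\int_{|u|\le\pi\sqrt\delta}\varphi(0,u)\,du .
\end{equation}
For all real $w$ we have $|q_i+p_ie^{\ii w}|\le\exp\{-2p_iq_i\sin^2(w/2)\}$. For $|w|\le\pi$ and real $z$,
\[
2\sin^2\{(w+z)/2\}\ge\sin^2(w/2)-z^2/2\ge w^2/\pi^2-z^2/2 .
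\]
Taking $w=u/\sqrt\delta$ and $z=\theta z_i$, and multiplying over $i$, we get $|\varphi(\theta,u)|\le\exp\{\theta^2v(V)/2-u^2/\pi^2\}$ on the range of integration. By dominated convergence, \eqref{bart} tends to $\exp(-\theta^2\Delta^2/2)$.

\medskip\noindent\emph{Step 2: HE$\pi$PS designs.}
Let $P$ be such a design. Then $\pi_i=p_i$, so its weights are those of Step 1. By Pinsker's inequality, it suffices to show that $D(P\|Q)\to0$. Define Sampford's design $S$ by
\[
S(s)=\frac{Q(s)H(s)}{E_QH},\qquad H(s)=\sum_{j\in s}q_j=\sum_{j\notin s}p_j .
\]
Fix $i$. If $s'$ is obtained from $s\ni i$ by exchanging $i$ for some $j\notin s$, then $Q(s)q_ip_j=Q(s')p_iq_j$. Summing over $s$ and $j$ gives $q_iS(i\in s)=p_iS(i\notin s)$. Thus $S$ has the same inclusion probabilities $p_i$ as $P$.

By Step 1, $H/n=\wh{rq}=\delta/n+o_p(1)$ under $Q$. So $H/\delta$ is bounded and tends to $1$ in $Q$-probability, and the same is then true of $L=H/E_QH$. Therefore $D(S\|Q)=E_Q(L\log L)\to0$.

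Now let $R$ be rejective with $D(P\|R)\to0$. Since $Q$ is also rejective, $\log(R/Q)$ is an affine function of the inclusion indicators. It therefore has the same expectation under $P$ and $S$, that is,
\[
D(P\|Q)-D(P\|R)=D(S\|Q)-D(S\|R).
\]
Hence $D(P\|Q)\le D(P\|R)+D(S\|Q)\to0$.

\medskip\noindent\emph{Step 3: the LMS design.}
Its density with respect to SRSWOR is $\sum_{i\in s}X_i/(n\ov X)$. This is bounded and, by Step 1, tends to $1$ in probability under SRSWOR. So the total variation distance between the two designs tends to $0$. Moreover, uniformly in $i$,
\begin{equation}\label{lms}
\pi_i=f+\frac{N-n}{N(N-1)}\Big(\frac{X_i}{\ov X}-1\Big)=f\{1+O(1/n)\}.
\end{equation}
Replacing $d_i$ by $1/n$ thus changes $\wh V$ by at most $O(1/n)\sum_{i\in s}d_i|V_i|=O_p(1/n)$, and the result for SRSWOR applies.

\medskip\noindent\emph{Step 4: the RHC design.}
Again $\wh r=\ov r=1$, so we may assume $t=\ov V=0$. Write $\sqrt n\,\wh V=\sum_kZ_k$, where $Z_k=\sqrt n\,d_iV_i$ for the unit $i$ drawn from the $k$th group $A_k$. Given the groups, the $Z_k$ are independent, their means add up to $\sqrt n\,\ov V=0$, and their variances are
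\[
v_k=\frac n{N^2}\sum_{\{i,j\}\subset A_k}X_iX_j\Big(\frac{V_i}{X_i}-\frac{V_j}{X_j}\Big)^2 .
\]
Hence $E\sum_kv_k=n\gamma\,\ov X\;\ov{V^2/X}=v(V)$. Since $d_i=O(1/n)$ uniformly,
\[
\sum_kEv_k^2\le\sum_kEZ_k^4=O(1/n)\,E\sum_{i\in s}d_iV_i^4=O(1/n).
\]
Let $k\ne l$. The events $\{i,j\}\subset A_k$ and $\{i',j'\}\subset A_l$ are incompatible if the two pairs meet. Otherwise their joint probability is $N(N-1)/\{(N-2)(N-3)\}$ times the product of their probabilities. All the terms of $v_k$ are nonnegative, so $\cov(v_k,v_l)\le O(1/N)\,Ev_k\,Ev_l$. It follows that $\var\sum_kv_k=O(1/n)$.

There are therefore sets of partitions, with probability tending to $1$, on which $\sum_kv_k\to\Delta^2$ and $\sum_kE(Z_k^4\mid A_1,\ldots,A_n)\to0$ uniformly. Along any sequence of partitions from these sets, Lyapunov's theorem applies to the conditionally centred $Z_k$. Averaging over the partitions completes the proof.
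\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th1}}]
Let $W$ be any regular array, and let $V$ be the regular array formed from it in Table \ref{t2}. We claim that
\begin{equation}\label{lin}
\wt W-\ov W=\wh V-\ov V+O_p(1/n).
\end{equation}
For the HT and RHC estimators there is nothing to prove. For the H\'ajek, ratio and product estimators, the left side equals
\[
\wh V/\,\wh1,\qquad \wh V\,\ov X/\wh X,\qquad \wh V-\ov V+(\wh W-\ov W)(\wh X-\ov X)/\ov X,
\]
respectively, with $\ov V=0$ in the first two cases. So \eqref{lin} follows from Lemma \ref{lem}.

The GREG and PEML estimators are linear in $W$ and exact for the arrays $1$ and $U$, so that $\wt W-\ov W=\wt V$. Here $\ov U=\ov V=\ov{UV}=0$. By Lemma \ref{lem}, each of $U_*$, $V_*$ and $(UV)_*$ is $O_p(n^{-1/2})$, while $V_*=\wh V+O_p(1/n)$ and $(U^2)_*=S_x^2+o_p(1)$. Substitution in Table \ref{t3} gives \eqref{lin} for the GREG estimator.

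For the PEML estimator, consider the function $\tau\mapsto\{U/(1+\tau U)\}_*$ on $|\tau|\le1/(2b)$. It equals $U_*$ at $0$, and its derivative is at most $-\frac49(U^2)_*$. With probability tending to $1$ it therefore has a zero $\tau$, and $\tau=O_p(n^{-1/2})$. The positive weights $c_i=d_i/\{\wh1\,(1+\tau U_i)\}$ satisfy $\sum c_iU_i=0$ and $\sum c_i=\sum c_i(1+\tau U_i)=1$. They are the PEML weights, because any other feasible weights $c_i'$ satisfy
\[
\sum d_i\log(c_i'/c_i)<\sum d_i(c_i'/c_i-1)=0 .
\]
Thus $\wt V=\{V/(1+\tau U)\}_*=V_*-\tau(UV)_*+O(\tau^2)\,|V|_*$, which proves \eqref{lin}.

Applied to the coordinates of $h$, \eqref{lin} gives $\wt h-\ov h=O_p(n^{-1/2})$. All the estimators are linear in the study variable, so with $W_i=\nabla g(\ov h)h_i^T$ we have
\[
g(\wt h)-g(\ov h)=\wt W-\ov W+o_p(n^{-1/2}).
\]
Now \eqref{lin} and Lemma \ref{lem} give the theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th2}}]
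By C5 and the SLLN, a.s.\ C1 and C2 hold and $fb/\ov X<1$ eventually. Also $X$ is bounded away from $0$, since otherwise $\min_iX_i\to0$ a.s., contrary to C2. By \eqref{gamma}, $\kappa_i-\kappa(X_i)\to0$ uniformly in $i$, where the positive function $\kappa$ and its expectation are as follows.
\[
\begin{array}{c|ccc}
&\text{SRSWOR, LMS}&\text{HE}\pi\text{PS}&\text{RHC}\\ \hline
\kappa(X)&1-\lambda&\mu/X-\lambda&c\mu/X\\
E\kappa(X)&1-\lambda&1-\lambda+\rho&c(1+\rho)
\end{array}
\]
In every case of Table \ref{t2}, $V_i-tr_i$ is $\epsilon_i$ plus an affine function of $X_i$. The coefficients of this function converge a.s.\ to constants by the SLLN, since their denominators $\ov X$, $S_x^2$ and $1-f\,\ov{r^2}$ have positive limits. Let $\ell$ be the limiting affine function. By the SLLN again, and since $\epsilon$ is centred and independent of $X$, $v(V)$ converges a.s.\ to
\begin{equation}\label{key}
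\Delta^2=E\big[\kappa(X)\{\epsilon+\ell(X)\}^2\big]=\sigma^2E\kappa(X)+E\big[\kappa(X)\ell(X)^2\big].
\end{equation}
By Theorem \ref{th1}, this is the asymptotic MSE. As $\rho>0$ and $c\ge1-\lambda$, the first term equals $(1-\lambda)\sigma^2$ under SRSWOR and the LMS design, and is strictly larger under the other designs. The second term is nonnegative. For the GREG and PEML estimators, $V$ is the residual from the population least squares line, so $t=0$. That line converges to $\alpha+\beta x$, so $\ell=0$ and the second term vanishes.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th3}}]
As above, Theorem \ref{th1} applies a.s., and the SLLN gives the limit of $v(V)$. Write now $U=X-\mu$, $w=\nabla g(\mu_0)\{h(Y)-\mu_0\}^T$ and $B=E(wU)$. We have $t=0$ for the PEML estimator, and $0$ is a candidate in \eqref{v} for the H\'ajek estimator. So
\[
\Delta^2_{\rm PEML}=E[\kappa(X)(w-BU)^2],\qquad \Delta^2_{\rm H}\le E[\kappa(X)w^2].
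\]
Under SRSWOR and the LMS design the last relation is an equality, and $\Delta^2_{\rm H}-\Delta^2_{\rm PEML}=(1-\lambda)B^2$. This proves $(i)$.

Each of the three parameters is a smooth function of the covariance matrix of $Y$. So $w$ is a constant plus a quadratic form in $Y-EY=\beta U+\epsilon$. Hence $E(w\mid X)=\zeta(U^2-1)$ for a constant $\zeta$, and $B=\zeta EU^3=\zeta(\xi-2\mu)$. Under an HE$\pi$PS design, $\kappa(X)U=\mu-\mu^2/X-\lambda U$. Using $E(U/X)=-\rho$ and $E(U^2/X)=\mu\rho$, we obtain
\begin{align*}
\Delta^2_{\rm PEML}-\Delta^2_{\rm H}&\ge B\,E[\kappa(X)U(BU-2w)]\\
&=\lambda B^2+\mu^2\zeta^2(\xi-2\mu)\{\xi\rho-2E(1/X)\}.
\end{align*}
This is nonnegative under C6, which proves $(ii)$.
\end{proof}

\end{document}
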